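# The dense-zone minimax constant over weighted Besov balls does not depend on the noise profile

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of $f$ from $dY_t=f(t)v(t)^{-1}dt+n^{-1/2}dW_t$ under the $L^p$ risk, $1\le p<\infty$. The function $v$ is known, positive and normalized by $\int_0^1v^{-2}=1$. Over the weighted Besov balls $B^G_{s,\pi,r}(L)$, the order of the minimax risk is known when $\pi\ge p$, $s$ is large enough and $v$ satisfies a Muckenhoupt condition. We prove that, for every $v$ and throughout the dense zone $\pi(2s+1)>p$, this risk is asymptotically equal to $KL^{p/(2s+1)}n^{-sp/(2s+1)}$. The constant $K$ does not depend on $v$: it is a supremum of Bayes risks over stationary processes. Under a logarithmic moment condition on $v$, one estimator attains this constant without knowing $s,\pi,r,L$, for $s$ below a fixed integer. The exponent in that condition cannot be lowered.

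**Keywords:** Minimax constant, weighted Besov balls, inhomogeneous Gaussian noise, stationary processes, sharp adaptation.

## 1 Introduction

Suppose that we observe
$$dY_t=\frac{f(t)}{v(t)}\,dt+\frac1{\sqrt n}\,dW_t,\qquad t\in[0,1].\tag{1}$$
Here $W$ is a standard Brownian motion and $f$ is an unknown bounded measurable function. The function $v$ is known and measurable, with $0<v<\infty$ almost everywhere and $1/v\in L^2$. After multiplying $v$ and $n$ by constants, we may assume that
$$G(t)=\int_0^t v(y)^{-2}dy\quad\text{satisfies}\quad G(1)=1 .$$
The risk is $E_f\|\hat f-f\|_p^p$, with $1\le p<\infty$. Model (1) is the continuous counterpart of heteroscedastic regression (Brown and Low (1996a)).

Kerkyacharian and Picard (2004) treated irregular designs with wavelets warped by $G$ and the associated weighted Besov balls $B^G_{s,\pi,r}(L)$. For model (1), Chesneau (2007, Theorem 4.1) proved that the minimax risk over these balls has order $n^{-sp/(2s+1)}$. He assumes that $\pi\ge p>1$, that $w=v^2\circ G^{-1}$ is a Muckenhoupt $A_p$ weight, and that $s$ exceeds an index which is at least $1$ unless $w$ is constant. His Theorem 5.1 shows that hard thresholding adapts up to a factor $(\ln n)^{sp/(2s+1)}$. Further results on rates concern block thresholding (Chesneau (2008)), dependent errors (Kulik and Raimondo (2009)) and vanishing designs (Gaïffas (2009), Antoniadis, Pensky and Sapatinas (2014)).

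Exact constants are known in fewer settings. Pinsker (1980) found the constant for ellipsoids under quadratic loss. Efromovich and Pinsker (1996) attained its heteroscedastic version adaptively over ordinary Sobolev classes, where it depends on the noise profile. For quadratic loss, constant $v$ and balls defined by wavelet coefficients, Donoho and Johnstone (1998) reduced the exact risk to a minimax Bayes problem, and Zhang (2005) attained it adaptively. Gaïffas (2007) obtained the sup-norm constant for designs bounded away from zero. To our knowledge, no exact constant was available for the balls above, which are defined by moduli of smoothness, under a general $L^p$ risk.

Our study has two parts. In the first, we prove that for **every** $v$ and whenever $\pi(2s+1)>p$,
$$\inf_{\hat f}\sup_{f\in B^G_{s,\pi,r}(L)}E_f\|\hat f-f\|_p^p=(1+o(1))\,K\,L^{\frac p{2s+1}}\,n^{-\frac{sp}{2s+1}},$$
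where $K\in(0,\infty)$ does not depend on $v$. The smoothness may be any $s\in(0,N)$, where $N$ is the order of the differences defining the ball. Thus the order of magnitude in Chesneau's theorem becomes an asymptotic equality, and his three restrictions are replaced by the dense-zone condition. The constant is given by a variational formula, which we evaluate when $p=\pi=r=2$ and $s\ge1$.

In the second part, we construct one estimator which attains this constant on every such ball for which
$$\int_0^1(\ln_+v)^q<\infty\quad\text{for some }q>\frac{sp}{2s+1-p/\pi}.$$
The Muckenhoupt condition implies this for all $q$, so the logarithmic loss of hard thresholding is reduced to $1+o(1)$. Below the stated exponent, even adaptation to the rate can be impossible.

The main argument looks at $f\circ G^{-1}$, at the critical scale, from a random point with density $w$. Translations are continuous in $L^1$, so this local picture becomes stationary and $w$ disappears in the limit. The difficulty is that the ball gives little direct control where $w$ is small. Lemma 3.3 overcomes this with an arbitrarily small loss in the radius.

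Several ingredients are borrowed. The rescaling follows Donoho and Low (1992), and the level-dependent thresholds are of the kind used by Delyon and Juditsky (1996). Choosing a local rule by its estimated average risk is the compound decision idea of Robbins (1951), used with sliding windows by Weissman et al. (2005). The scale is selected by a variant of the method of Lepski (1990).

Section 2 introduces the function spaces and the constant. Section 3 contains the minimax study and Section 4 the adaptive procedure. The technical lemmas are proved in Section 5.

## 2 Function spaces, rescaled model and stationary processes

Fix $p\in[1,\infty)$ and an integer $N\ge1$. Put
$$\Theta=\{\theta=(s,\pi,r):\ 0<s<N,\ \ 1\le\pi,r\le\infty,\ \ \pi(2s+1)>p\},$$
with the topology of the coordinates $(s,1/\pi,1/r)$. This set is a countable union of compact sets. We write $\|\cdot\|_{p,\mu}$ for the norm of $L^p(\mu)$. The constants $C,c$ may change at each occurrence.

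### 2.1 Function spaces

The weight $w=v^2\circ G^{-1}$ satisfies $\int_0^1 z(G(t))dt=\int_0^1z(u)w(u)du$ for all $z\ge0$. It is therefore a probability density, which we extend by zero to $\mathbb R$. For $T>0$, let $\mu_T$ be the probability on $[0,T]$ with density $T^{-1}w(x/T)$. For a function $X$ on $[0,T]$, set
$$\Delta_h^NX(x)=\sum_{k=0}^N(-1)^{N-k}\binom NkX(x+kh),\qquad \rho_X(t)=\sup_{|h|\le t}\big\|1_{\{x+Nh\in[0,T]\}}\Delta_h^NX\big\|_{\pi,\mu_T}.$$
For $0<T\le\infty$, let $[\rho]_{\theta,T}$ be the norm of $t^{-s}\rho(t)$ in $L^r((0,T),dt/t)$.

**Definition 2.1.** The set $\mathcal B_T(\theta,\ell)$ consists of the bounded measurable $X$ on $[0,T]$ with $[\rho_X]_{\theta,T}\le\ell$. The weighted Besov ball is
$$B^G_{s,\pi,r}(L)=\{f:\ f\circ G^{-1}\in\mathcal B_1(\theta,L)\}.$$

After the substitution $u=G(t)$, this is the definition in Chesneau (2007). Since $\rho_X$ is nondecreasing, every $X\in\mathcal B_T(\theta,\ell)$ satisfies
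$$\rho_X(t)\le C\ell t^s\ \ (t\le T/2),\qquad \big\|(2^{-js}\rho_X(2^j))_{j\in\mathbb Z,\,2^j\le T/2}\big\|_{l^r}\le C\ell,\tag{2}$$
with $C$ depending only on $N$.

### 2.2 The rescaled model

Put $a_T=\sqrt{T/n}$ and
$$X(x)=a_T^{-1}f(G^{-1}(x/T)),\qquad Z_x=\sqrt{nT}\int_0^{G^{-1}(x/T)}\frac{dY_t}{v(t)}.$$
The processes $Y$ and $Z$ determine each other. With a new Brownian motion $W$,
$$dZ_x=X(x)dx+dW_x,\qquad x\in[0,T].\tag{3}$$
If $\hat f(t)=a_T\hat X(TG(t))$, then $\|\hat f-f\|_p=a_T\|\hat X-X\|_{p,\mu_T}$. Define
$$T_*=(nL^2)^{\frac1{2s+1}},\qquad a_*=a_{T_*}=L^{\frac1{2s+1}}n^{-\frac s{2s+1}}.$$
A change of variable gives, with $\ell=(T_*/T)^{s+1/2}$,
$$f\in B^G_{s,\pi,r}(L)\iff X\in\mathcal B_T(\theta,\ell),\qquad a_T\,\ell^{\frac1{2s+1}}=a_*.\tag{4}$$

### 2.3 Stationary processes and the constant

Let $\mathcal S_\pi$ be the class of strictly stationary processes $\xi$ on $\mathbb R$ with $C^N$ paths such that $\xi^{(m)}(0)\in L^\pi(P)$ for $0\le m\le N$. Put
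$$\rho_\xi(t)=\sup_{|h|\le t}\|\Delta_h^N\xi(0)\|_{L^\pi(P)},\qquad|\xi|_\theta=[\rho_\xi]_{\theta,\infty},\qquad b(\xi)=\inf_\Phi E|\Phi(Z)-\xi(0)|^p.$$
In the last formula, $dZ_x=\xi(x)dx+dW_x$ is observed on all of $\mathbb R$, with $W$ independent of $\xi$.

**Definition 2.2.** $K(\theta)=\sup\{b(\xi):\ \xi\in\mathcal S_\infty,\ |\xi|_\theta\le1\}$.

This number depends only on $\theta$, $p$ and $N$. By Brownian scaling, $\xi^\lambda(x)=\lambda^{1/2}\xi(\lambda x)$ satisfies
$$b(\xi^\lambda)=\lambda^{p/2}b(\xi),\qquad|\xi^\lambda|_\theta=\lambda^{s+1/2}|\xi|_\theta.\tag{5}$$
The next three lemmas are proved in the Appendix.

**Lemma 2.1.** *For a real random variable $\zeta$ and any observation $V$,*
$$\inf_\Phi E\min(|\Phi(V)-\zeta|,R)^p\ \uparrow\ \inf_\Phi E|\Phi(V)-\zeta|^p\qquad(R\to\infty).$$
*Independent randomization of $\Phi$ changes none of these infima.*

**Lemma 2.2.** *Let $\xi\in\mathcal S_\pi$, $|\xi|_\theta<1$ and $0<c<b(\xi)$. There exist $B,R>0$, $\delta\in(0,1/2)$ and a random $C^N$ function $X$ on $\mathbb R$ with the following properties.*

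1. *The pieces $X(kB+\cdot)|_{[0,B]}$, $k\in\mathbb Z$, are i.i.d., and $X,\dots,X^{(N)}$ are bounded by a nonrandom constant.*
2. *The function $\bar\rho(t)=\sup_x\sup_{|h|\le t}\|\Delta^N_hX(x)\|_{L^\pi(P)}$ satisfies $[\bar\rho]_{\theta,\infty}<1$.*
3. *For $x\in J=\bigcup_k[(k+\delta)B,(k+1-\delta)B]$, every estimator $\Phi$ based on $X\,dx+dW$ satisfies $E\min(|\Phi-X(x)|,R)^p\ge c/(1-2\delta)$.*

**Lemma 2.3.** *If $\xi\in\mathcal S_\pi$ and $|\xi|_\theta<\ell$, then $b(\xi)\le K(\theta)\ell^{p/(2s+1)}$. The function $K$ is positive and lower semicontinuous on $\Theta$.*

### 2.4 Steklov means

We use the classical Steklov means (see DeVore and Lorentz (1993)). Let $u_0,\dots,u_N$ be independent, where $u_0$ has a $C^\infty$ density supported in $[0,1]$ and the others are uniform on $[0,1]$. With $\tau=(u_0+\dots+u_N)/(N+1)$ and $a>0$, set
$$S_aX(x)=\sum_{k=1}^N(-1)^{k+1}\binom Nk EX(x+ka\tau)=\int\kappa_a(y)X(x+y)dy .$$
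Here $\kappa_a=a^{-1}\kappa(\cdot/a)$, where $\kappa$ is $C^\infty$, is supported in $[0,N]$ and has integral $1$. With $h_k=ka/(N+1)$,
$$X(x)-S_aX(x)=(-1)^NE\Delta^N_{a\tau}X(x),\tag{6}$$
$$(S_aX)^{(N)}(x)=\sum_{k=1}^N(-1)^{k+1}\binom Nk h_k^{-N}E\Delta^N_{h_k}X(x+h_ku_0).\tag{7}$$
We also need the band-pass filters
$$F_M=\frac1M\sum_{j=M+1}^{2M}(S_{2^{-j}}-S_{2^j}),\qquad M\ge1.$$

## 3 Minimax study over weighted Besov balls

**Theorem 3.1.** *Let $1\le p<\infty$ and let $v$ be any function allowed in model (1). For $0<s<N$, $1\le\pi,r\le\infty$, $\pi(2s+1)>p$ and $L>0$, we have $0<K(\theta)<\infty$ and*
$$\lim_{n\to\infty}n^{\frac{sp}{2s+1}}\inf_{\hat f}\sup_{f\in B^G_{s,\pi,r}(L)}E_f\|\hat f-f\|_p^p=K(\theta)L^{\frac p{2s+1}}.$$

**Remark 3.1.** The dense-zone condition cannot be dropped. For constant $v$, $s>1/\pi$ and $\pi(2s+1)\le p$, the rate is slower (Chesneau (2007, Theorem 3.2)).

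### 3.1 Proof of Theorem 3.1: upper bound and lower bound

#### 3.1.1 Upper bound

We work in model (3) with $T\ge2N$ and $X\in\mathcal B_T(\theta,\ell)$. A pilot estimator gives the rate, and a data-driven correction gives the constant.

**The pilot.** Let $\hat S_a(x)=\int_0^T\kappa_a(y-x)dZ_y$. In the construction of the pilot, the kernels in $S_a$ and $\hat S_a$ are reflected when $x>T-N$. Then (6) and (2) give
$$\|X-S_aX\|_{\pi,\mu_T}\le2\rho_X(a)\le C\ell a^s,\qquad a\le1.\tag{8}$$
For $j\ge0$, write
$$D_j=(S_{2^{-j-1}}-S_{2^{-j}})X,\qquad\hat D_j=\hat S_{2^{-j-1}}-\hat S_{2^{-j}}=D_j+z_j,\qquad\hat S_1=S_1X+z.$$
The variable $z_j(x)$ is centered Gaussian with standard deviation $\sigma_j=2^{j/2}\|\kappa_{1/2}-\kappa\|_2$. Let $\eta_j$ be soft thresholding at level $\lambda_j=8(p+1)\sigma_j\sqrt{j+1}$, and put
$$\tilde X=\hat S_1+\sum_{j\ge0}\eta_j(\hat D_j),$$
with value $0$ where the series diverges. Define
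$$e=\tilde X-X,\qquad e_k=z+\sum_{j<k}(\eta_j(\hat D_j)-D_j),$$
$$\beta_k=\sum_{j\ge k}\min(|D_j|,2\lambda_j),\qquad\Xi=|z|+\sum_{j\ge0}2^j(|z_j|-\lambda_j)_+.$$
By (8), $X=S_1X+\sum_jD_j$ almost everywhere. Also $|\eta_j(\hat D_j)-D_j|\le\min(|D_j|,2\lambda_j)+(|z_j|-\lambda_j)_+$. Therefore
$$|e|,|e_k|\le\beta_0+\Xi,\qquad|e-e_k|\le\beta_k+2^{-k}\Xi.\tag{9}$$
For a standard normal $\zeta$, we have $E(|\zeta|-t)_+^m\le e^{-t^2/2}E|\zeta|^m$. The choice of $\lambda_j$ thus gives
$$\sup_xE\,\Xi(x)^{16p(p+1)}\le C.\tag{10}$$

**Lemma 3.1.** *Let $p\le p'<\pi(2s+1)$. If $\ell\le1$, then $\|\beta_k\|_{p',\mu_T}\le C2^{-ck}$. If $\ell\ge2$, then*
$$\|\beta_0\|_{p',\mu_T}\le C\ell^{\frac1{2s+1}}(\ln\ell)^{\frac s{2s+1}}.$$
*The constants do not depend on $T$ or $X$ and are locally uniform in $\theta$.*

For a compact set $\Theta_0\subset\Theta$, fix $p'\in(p,p+1]$ such that $p'<\pi(2s+1)$ on $\Theta_0$. For $\theta\in\Theta_0$ and $\ell\le1$ we obtain
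$$E\|e\|^{p'}_{p',\mu_T}\le C.\tag{11}$$
Together with the lower bound of Subsection 3.1.2, which is proved independently, this shows that $K(\theta)<\infty$.

**The correction.** Let $(g_l)$ be the orthonormal basis of $L^2(\mathbb R)$ formed by the Haar bases of the intervals $[m,m+1]$, $m\in\mathbb Z$. Enumerate as $\psi_1,\psi_2,\dots$ the compactly supported functions
$$\kappa_{2^j}-\kappa\quad(j\in\mathbb Z),\qquad F_M^*g_l\quad(M,l\ge1),$$
where $F_M^*$ is the adjoint of $F_M$. The local data at $x$ are
$$V(x)=\Big(\int_0^T\psi_i(y-x)dZ_y\Big)_{i\ge1}\in\mathbb R^{\mathbb N}.$$

For each $d$, take a countable subset of $C_c(\mathbb R^d)$ that is dense for the uniform norm, and regard its elements as functions of the first $d$ coordinates. Enumerate their union as $\varphi_1,\varphi_2,\dots$. This sequence is dense in $L^p$ of every Borel probability on $\mathbb R^{\mathbb N}$.

Given $k$, choose $d$ so that $\varphi_1,\dots,\varphi_k$ and $\hat D_0,\dots,\hat D_{k-1}$ involve only the first $d$ coordinates. Choose $A_k\ge N$ so that $\psi_1,\dots,\psi_d$ vanish outside $[-A_k,A_k]$. Suppose that $A_k\le\sqrt T$, and put $I=[\sqrt T,T-\sqrt T]$. For $x\in I$ and $i\le k$, let
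$$H_i(x)=\min\big(|e_k(x)+\varphi_i(V(x))|,R_k\big)^p,\qquad R_k=k+2\max_{i\le k}\|\varphi_i\|_\infty.$$
The first $d$ coordinates of $V(x)$ form a vector $\vartheta(x)+\zeta(x)$, with $\vartheta(x)$ deterministic and $\zeta(x)\sim\mathcal N(0,\Sigma)$. The law of $(z(x),\zeta(x))$ does not depend on $x$. Hence $EH_i(x)=m_i(\vartheta(x))$, where $m_i$ is a bounded Lipschitz function that does not depend on $x$, $X$ or $T$.

Take an even real function $\gamma\in C_c^\infty(\mathbb R^d)$ with $\gamma(0)=1$. Let $m_i^\circ$ be the convolution of $m_i$ with the Schwartz function whose Fourier transform is $\gamma(\delta y)\exp(y^\top\Sigma y/2)$. Then $m_i^\circ$ is bounded, and $Em_i^\circ(\cdot+\zeta)$ is the convolution of $m_i$ with an approximate identity. We fix $\delta=\delta_k$ so small that
$$|Em_i^\circ(V(x))-EH_i(x)|\le1/k\qquad\text{for all }X,\ x\in I,\ i\le k.\tag{12}$$

Let $\nu\le\mu_T$ be a known measure with density at most $T^{-1/2}$. The corrected estimator is
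$$\hat X=\tilde X+1_I\,\varphi_{\hat\imath}(V),\qquad\hat\imath=\arg\min_{i\le k}\int_Im_i^\circ(V(x))\,\nu(dx).$$
We compare it with the oracle risk
$$\mathcal O_T(X)=\min_{i\le k}\Big(E\int_I|e+\varphi_i(V)|^pd\mu_T\Big)^{1/p}.$$

**Lemma 3.2.** *One can choose $k=k(T)\to\infty$, depending only on $p$ and $N$, so that for large $T$*
$$\|\hat X-X\|_{p,\nu}\le\mathcal O_T(X)+o(1)+Q_T,$$
*where $Q_T\ge0$ satisfies*
$$P(Q_T>0)\le T^{-p},\qquad(EQ_T^p)^{1/p}\le3/T.\tag{13}$$
*The term $o(1)$ is deterministic. The statement is uniform in $\nu$, in $X\in\mathcal B_T(\theta,1)$ and in $\theta$ in compact subsets of $\Theta$.*

We use this choice from now on, and set $\hat X=\tilde X$ when $T$ is too small for it to be defined. The next lemma is where the weight disappears.

**Lemma 3.3.** *Let $T\to\infty$ along a sequence, with $\theta_T\to\theta\in\Theta$ and $\ell_T\to\ell\in[0,1]$. Let $X_T\in\mathcal B_T(\theta_T,\ell_T)$ be extended by zero, and let $U\sim\mu_T$. For each $M$, the processes $F_MX_T(U+\cdot)$ are tight in $C^N(\mathbb R)$, with the topology of local convergence. Every limit $\xi_M$ belongs to $\mathcal S_\pi$, and*
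$$|\xi_M|_\theta\le\gamma_M\ell,\qquad\|F_M\|_{L^2(\mathbb R)\to L^2(\mathbb R)}\le\gamma_M,$$
*where $\gamma_M=1+C/M$ and $C$ does not depend on $M$.*

Lemmas 3.1–3.3 are proved in the Appendix.

**Theorem 3.2.** *There is a nonincreasing function $\varepsilon(T)\in(0,1]$, tending to $0$ and depending only on $v,p,N$, with the following property. For each $\theta\in\Theta$ and all large $T$,*
$$\|\hat X-X\|_{p,\nu}\le K(\theta)^{1/p}\ell^{\frac1{2s+1}}+\varepsilon(T)+Q_T$$
*for all $\ell\le1$, all $X\in\mathcal B_T(\theta,\ell)$ and all $\nu$ as above, where $Q_T$ satisfies (13).*

*Proof of Theorem 3.2.* We show that, for every compact $\Theta_0\subset\Theta$,
$$\limsup_{T\to\infty}\ \sup_{\theta\in\Theta_0,\ \ell\le1}\ \sup_{X\in\mathcal B_T(\theta,\ell)}\Big(\mathcal O_T(X)-K(\theta)^{1/p}\ell^{\frac1{2s+1}}\Big)\le0.\tag{14}$$
This suffices. Exhaust $\Theta$ by increasing compact sets $\Theta_j$. Choose $t_j\uparrow\infty$ so that the deterministic remainders in (14) and Lemma 3.2 total at most $1/j$ on $\Theta_j$ for $T\ge t_j$. Then put $\varepsilon=1/j$ on $[t_j,t_{j+1})$ and $\varepsilon=1$ before $t_1$.

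By compactness and the lower semicontinuity of $K$, it is enough to consider sequences as in Lemma 3.3, with $\ell_T\le1$, and to show along a subsequence that
$$\limsup\mathcal O_T(X_T)^p\le K':=K(\theta)\,\ell'^{\,p/(2s+1)}\qquad\text{for every }\ell'>\ell.\tag{15}$$

*Step 1: the limit problem.* Write $X=X_T$ and take $U\sim\mu_T$ independent of the noise. Note that $P(U\in I)\to1$. The variable $e(U)$ is tight by (11). Each coordinate of $V(U)$ is tight, by (6) and (2) or by Lemma 3.3.

Pass to a subsequence along which $e(U)$, $V(U)$ and all the processes $F_MX(U+\cdot)$ converge jointly in law to $e_\infty$, $V_\infty$ and $(\xi_M)$. Since $p'>p$, (11) gives uniform integrability. The density of $(\varphi_i)$ then yields
$$\limsup\mathcal O_T(X)^p\le\inf_iE|e_\infty+\varphi_i(V_\infty)|^p=\inf_\Phi E|e_\infty+\Phi(V_\infty)|^p,\tag{16}$$
where the last infimum is over all measurable $\Phi$.

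*Step 2: reduction to $\xi_M(0)$.* Consider the continuous function of finitely many coordinates
$$\Gamma_M(V)=\frac1M\sum_{j=M+1}^{2M}(\hat S_{2^j}-\hat S_1)-\sum_{0\le j<M}\eta_j(\hat D_j).$$
On $I$, for large $T$,
$$e+F_MX+\Gamma_M(V)=\frac1M\sum_{j=M+1}^{2M}\big[(S_{2^{-j}}X-X)+(\hat S_{2^j}-S_{2^j}X)\big]+\sum_{j\ge M}\eta_j(\hat D_j).$$
The variable $\hat S_{2^j}-S_{2^j}X$ is centered with variance $C2^{-j}$, and $|\eta_j(\hat D_j)|\le|D_j|+(|z_j|-\lambda_j)_+$. So (8), (10) and Fatou's lemma give
$$E|e_\infty+\xi_M(0)+\Gamma_M(V_\infty)|\le C2^{-cM}.\tag{17}$$

*Step 3: estimation of $\xi_M(0)$.* The coordinates of $V_\infty$ associated with $F_M^*g_l$ have the form $\langle\xi_M,g_l\rangle+\zeta_l$. Here $(\zeta_l)$ is centered Gaussian with covariance $\langle F_M^*g_l,F_M^*g_{l'}\rangle$. It is independent of $\xi_M$: before the limit, the conditional law of finitely many noise coordinates given $U\in I$ does not depend on $U$.

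By Lemma 3.3, this covariance is at most $\gamma_M^2$ times the identity. Add an independent Gaussian sequence with the complementary covariance and divide by $\gamma_M$. The result is the sequence of coordinates of $\xi_M/\gamma_M$ observed in unit white noise. Since $|\xi_M/\gamma_M|_\theta<\ell'$, Lemma 2.3 provides a randomized function $\Phi_M$ of $V_\infty$ with
$$E|\Phi_M-\xi_M(0)|^p\le\gamma_M^pK'+1/M.$$
With (17), this gives for every $R$
$$\big(E\min(|e_\infty+\Gamma_M+\Phi_M|,R)^p\big)^{1/p}\le(\gamma_M^pK'+1/M)^{1/p}+(CR^{p-1}2^{-cM})^{1/p}.$$
Let $M\to\infty$ and then $R\to\infty$. By Lemma 2.1, the right side of (16) is at most $K'$. This proves (15). ∎

We return to model (1). For large $n$, put
$$\omega_n=n^{1/\ln\ln n},\qquad\Omega_n=\{t:\ v^2(t)\le\omega_n\},$$
and let $\|\cdot\|_*$ be the norm of $L^p(\Omega_n)$. For $T\ge\omega_n^2$, take for $\nu$ the restriction of $\mu_T$ to $\{x:w(x/T)\le\omega_n\}$. Its density is at most $T^{-1/2}$. Define
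$$\hat f_T(t)=a_T\hat X(TG(t)),\qquad\tilde f_T(t)=a_T\tilde X(TG(t)).$$
For large $n$ we have $T_*\ge\omega_n^2$. By (4) and Theorem 3.2, for all $f\in B^G_{s,\pi,r}(L)$ and $T\ge T_*$,
$$\|\hat f_T-f\|_*\le K(\theta)^{1/p}a_*+a_T(\varepsilon(T)+Q_T).\tag{18}$$

Use $\hat f_{T_*}$ on $\Omega_n$ and $\tilde f_{T_*}$ on its complement. By (18), the risk on $\Omega_n$ is at most $(K(\theta)+o(1))a_*^p$. By (11) and Hölder's inequality, the risk on the complement is at most $Ca_*^p|\Omega_n^c|^{1-p/p'}$. This is $o(a_*^p)$ because $v$ is finite almost everywhere. The upper bound follows.

#### 3.1.2 Lower bound

Let $0<c<K(\theta)$. By (5), there is $\xi\in\mathcal S_\infty$ with $|\xi|_\theta<1$ and $b(\xi)>c$. Take $T=T_*$, and use as prior the restriction to $[0,T]$ of the function $X$ of Lemma 2.2. We first show that
$$P(X\in\mathcal B_T(\theta,1))\to1.\tag{19}$$

If $\pi=\infty$, continuity of the paths gives $\rho_X\le\bar\rho$ almost surely, and (19) follows.

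If $\pi<\infty$, let $\Lambda_T(h)=\int|\Delta^N_hX|^\pi d\mu_T$. Its mean is at most $\bar\rho(|h|)^\pi$. The integrand is bounded, and its values at points more than $B+N|h|$ apart are independent. Since $w\in L^1$, the largest $\mu_T$-mass of an interval of fixed length tends to $0$. Hence $\operatorname{Var}\Lambda_T(h)\to0$.

The functions $\Lambda_T$ have a common nonrandom Lipschitz constant. So $\Lambda_T-E\Lambda_T\to0$ in probability, uniformly on compact sets, and the same holds for $(\rho_X-\bar\rho)_+$. The bound $\rho_X(t)\le C\min(1,t^N)$ controls small and large $t$. Therefore $[(\rho_X-\bar\rho)_+]_{\theta,T}\to0$ in probability, which proves (19).

For any estimator $\hat X$, the third property in Lemma 2.2 gives
$$\sup_{X'\in\mathcal B_T(\theta,1)}E_{X'}\|\hat X-X'\|^p_{p,\mu_T}\ge E\int\min(|\hat X-X|,R)^pd\mu_T-R^pP(X\notin\mathcal B_T(\theta,1))\ge\frac{c\,\mu_T(J)}{1-2\delta}-o(1).$$
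The set $J$ is periodic with density $1-2\delta$. Approximating $w$ in $L^1$ by step functions shows that $\mu_T(J)\to1-2\delta$. Multiply by $a_*^p$ and let $c\uparrow K(\theta)$. Theorem 3.1 is proved. ∎

### 3.2 Other results and examples

In the quadratic case, Definition 2.2 gives Pinsker's constant, adjusted to the normalization of the ball.

**Proposition 3.1.** *Let $p=2$ and $\theta=(s,2,2)$ with $1\le s<N$. Put $c_{s,N}=\int_0^\infty|2\sin(t/2)|^{2N}t^{-2s-1}dt$. With $\boldsymbol\pi=3.14\ldots$,*
$$K(\theta)=\Big(\frac{2s+1}{c_{s,N}}\Big)^{\frac1{2s+1}}\Big(\frac s{\boldsymbol\pi(s+1)}\Big)^{\frac{2s}{2s+1}}.$$

*Proof of Proposition 3.1.* Put $P_s=s/(\boldsymbol\pi(s+1))$, $\ell^2=c_{s,N}P_s/(2s+1)$ and $m(u)=|2\sin(u/2)|^{2N}$. If $E\xi(x)\xi(0)=\int e^{i\lambda x}\sigma(d\lambda)$, then $E|\Delta^N_h\xi(0)|^2=\int m(h\lambda)\sigma(d\lambda)$. So $|\xi|_\theta\le\ell$ implies $\int|\lambda|^{2s}d\sigma\le P_s/(2s+1)$. Pinsker's filter, with transfer function $(1-|\lambda|^s)_+$, then gives
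$$b(\xi)\le\frac{P_s}{2s+1}+\frac1{\boldsymbol\pi}\int_0^1(1-\lambda^s)^2d\lambda=P_s.$$

Conversely, let $\xi\in\mathcal S_2$ be centered Gaussian with spectral density $(2\boldsymbol\pi)^{-1}(|\lambda|^{-s}-1)1_{\{\delta<|\lambda|<1\}}$. For $h>0$,
$$E|\Delta^N_h\xi(0)|^2\le\frac1{\boldsymbol\pi}\int_0^1m(h\lambda)(\lambda^{-s}-1)d\lambda=\frac1{\boldsymbol\pi}\int_0^hm(u)(h^{s-1}u^{-s}-h^{-1})du.$$
The right side is nondecreasing in $h$ because $s\ge1$, so it bounds $\rho_\xi(h)^2$. Integration gives $|\xi|_\theta\le\ell$. By Wiener's formula,
$$b(\xi)=\frac1{\boldsymbol\pi}\int_\delta^1(1-\lambda^s)d\lambda\longrightarrow P_s\qquad(\delta\to0).$$
By (5) and Lemma 2.3, $K(\theta)\ell^{2/(2s+1)}=P_s$. ∎

**Example 3.1.** Theorem 3.1 applies to $v(t)=(\sigma+1)^{-1/2}t^{-\sigma/2}$ for every $\sigma>-1$, with a limit that does not depend on $\sigma$. The Muckenhoupt condition requires $\sigma>1/p-1$.

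**Example 3.2.** For $v=1$, $N=1$ and $\pi=r=\infty$, Theorem 3.1 gives the exact asymptotic $L^p$ risk over the Hölder ball $|f(x)-f(y)|\le L|x-y|^s$, $0<s<1$.

## 4 A sharp adaptive procedure

Let $\mathcal T_n$ be the set of powers of two in $[\omega_n^2,n]$. Put $\varepsilon_n=\varepsilon(\omega_n^2)$ and $c_n=\sqrt{\varepsilon_n}$. For large $n$, define
$$\hat T=\min\big\{T\in\mathcal T_n:\ \|\hat f_T-\hat f_{T'}\|_*\le c_na_{T'}\ \text{ for all }T'\in\mathcal T_n,\ T'\ge T\big\},$$
$$f_n^\star=\hat f_{\hat T}\,1_{\Omega_n}+\tilde f_{2N}\,1_{\Omega_n^c}.$$
This estimator depends only on the data and on $n,v,p,N$. The tolerance $c_n$ in Lepski's rule tends to zero, which preserves the constant. This is possible because the leading term in (18) does not grow with $T$. Set
$$q_*(\theta)=\frac{sp}{2s+1-p/\pi}.$$

**Theorem 4.1.** *Let $\theta\in\Theta$ and $L>0$. If $\int_0^1(\ln_+v)^q<\infty$ for some $q>q_*(\theta)$, then*
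$$\lim_{n\to\infty}n^{\frac{sp}{2s+1}}\sup_{f\in B^G_{s,\pi,r}(L)}E_f\|f_n^\star-f\|_p^p=K(\theta)L^{\frac p{2s+1}}.$$

**Remark 4.1.** If $w\in A_p$, the reverse Hölder inequality (Stein (1993, Chapter V)) gives $\int v^{2\delta}=\int w^{1+\delta}<\infty$ for some $\delta>0$. Theorem 4.1 then applies to all $\theta\in\Theta$ at once. To cover all balls with $\pi\ge p$, one logarithmic moment of order $q>p/2$ is enough.

*Proof of Theorem 4.1.* By Theorem 3.1, only the upper bound is needed. Write $K=K(\theta)$. Let $T_0$ be the smallest element of $\mathcal T_n$ with $T_0\ge T_*$. For large $n$, it exists and $T_0\le2T_*$. Let $T_1\ge T_0$ be the smallest power of two with $c_na_{T_1}\ge4K^{1/p}a_*$. Then $\varepsilon_na_{T_1}\le Cc_na_*$.

Suppose that $\hat T=T>T_1$. Then $T/2$ fails the test against some $T'\ge T$. If $Q_{T/2}=Q_{T'}=0$, then (18) gives, for large $n$,
$$\|\hat f_{T/2}-\hat f_{T'}\|_*\le2K^{1/p}a_*+2\varepsilon_na_{T'}\le c_na_{T'},$$
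which is a contradiction. Hence (13) yields $P(\hat T=T)\le CT^{-p}$ for $T>T_1$.

If $\hat T\le T_0$, then $\|\hat f_{\hat T}-\hat f_{T_0}\|_*\le c_na_{T_0}$. If $\hat T>T_0$, then (18) applies directly. In both cases,
$$\|\hat f_{\hat T}-f\|_*\le K^{1/p}a_*+c_na_{T_0}+\varepsilon_na_{T_1}+\sum_{T\ge T_0}a_TQ_T+\sum_{T>T_1}a_T1_{\{\hat T=T\}},$$
with sums over $\mathcal T_n$. Each sum has $L^p(P)$ norm at most $C\sum_Ta_T/T\le Cn^{-1/2}=o(a_*)$. So the risk on $\Omega_n$ is at most $(K+o(1))a_*^p$.

It remains to treat $\Omega_n^c$. Since $q>q_*(\theta)$, we can choose a finite $p'\in(p,\pi(2s+1))$ with $q(1/p-1/p')>s/(2s+1)$. Markov's inequality gives $|\Omega_n^c|\le C(\ln\ln n/\ln n)^q$. At $T=2N$, the radius in (4) has order $\sqrt n$. By (9), (10), Hölder's inequality and Lemma 3.1,
$$\Big(E\int_{\Omega_n^c}|\tilde f_{2N}-f|^p\Big)^{1/p}\le C|\Omega_n^c|^{\frac1p-\frac1{p'}}\Big(\frac{\ln n}n\Big)^{\frac s{2s+1}}+\frac C{\sqrt n}=o(a_*).$$
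All these bounds are uniform over the ball. ∎

The exponent $q_*$ cannot be lowered. For $q>0$, let $v_q$ correspond to $G(t)=\exp(1-t^{-1/q})$, that is,
$$v_q(t)=\sqrt q\;t^{\frac{q+1}{2q}}\exp\big((t^{-1/q}-1)/2\big).$$
Then $\int(\ln_+v_q)^{q'}<\infty$ exactly when $q'<q$. So Theorem 4.1 applies when $q>q_*(\theta)$.

**Theorem 4.2.** *Let $\theta\in\Theta$, $L>0$ and $v=v_q$ with $q<q_*(\theta)$. If an estimator has risk $O(n^{-\gamma})$ at $f=0$ for some $\gamma>sp/(2s+1)$, then*
$$n^{\frac{sp}{2s+1}}\sup_{f\in B^G_{s,\pi,r}(L)}E_f\|\hat f-f\|_p^p\to\infty.$$
*In particular, no estimator attains the minimax rate both on this ball and on $B^G_{s',\pi,r}(L)$ with $s<s'<N$.*

*Proof of Theorem 4.2.* We use the two-point argument of Lepski (1990) and Brown and Low (1996b). Here $\int_0^hw=(\ln(e/h))^{-q}$, and $w$ is decreasing near $0$ and bounded away from that point. Let $\phi$ be smooth, supported in $[-1,1]$ and equal to $1$ on $[0,1/2]$. Put
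$$m=(\ln n)^{-q},\qquad h=\Big(\frac{m^{2/\pi}\ln n}n\Big)^{\frac1{2s+1}},\qquad g=\delta h^sm^{-1/\pi}\phi(\cdot/h),\qquad f=g\circ G.$$
Every interval of length $2h$ has $w$-mass at most $Cm$, and each $N$-th difference of $g$ is supported in $N+1$ such intervals. Hence $\rho_g(t)\le C\delta h^s\min(1,t/h)^N$, and $f\in B^G_{s,\pi,r}(L)$ for small $\delta$. Moreover $n\|g\|_2^2\le C\delta^2\ln n$, and
$$n^{\frac{sp}{2s+1}}\|f\|_p^p\ge c\,\delta^p(\ln n)^{\frac{sp}{2s+1}-q\left(1-\frac p{\pi(2s+1)}\right)}\to\infty.$$

Let $\mathcal A=\{\|\hat f\|_p\ge\|f\|_p/2\}$. By Markov's inequality, $P_0(\mathcal A)\le Cn^{-\gamma+sp/(2s+1)}$. By Girsanov's theorem and the Cauchy–Schwarz inequality,
$$P_f(\mathcal A)^2\le\exp(n\|g\|_2^2)P_0(\mathcal A),$$
which tends to $0$ for small $\delta$. The risk at $f$ is therefore at least $(2^{-p}-o(1))\|f\|_p^p$. ∎

**Remark 4.2.** The case $q=q_*(\theta)$ is not decided here. The estimator $f_n^\star$ is a theoretical construction: $c_n$ comes from a diagonal argument, and we give no speed of convergence in Theorems 3.1 and 4.1.

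## 5 Appendix: proofs of technical lemmas

*Proof of Lemma 2.1.* For a law $P$ on $\mathbb R$ and $R\le\infty$, let $\gamma_R(P)=\inf_a\int\min(|a-x|,R)^pP(dx)$. If $\lim_{R\to\infty}\gamma_R(P)$ is finite, Fatou's lemma shows that near-minimizers $a_R$ stay bounded. Applied at a cluster point, it gives $\lim_R\gamma_R(P)=\gamma_\infty(P)$. This equality is trivial if the limit is infinite.

The infimum may be taken over rational $a$, so near-minimizers can be chosen measurably. Each Bayes risk is therefore the expectation of $\gamma_R$ at the conditional law of $\zeta$ given $V$, and monotone convergence applies. Independent randomization does not change this conditional law. ∎

*Proof of Lemma 2.2.* By Lemma 2.1, choose $\delta$ and $R$ so that the Bayes risk of $\xi(0)$ for the loss $\min(|\cdot|,R)^p$ exceeds $c/(1-2\delta)$. Let $0\le\chi\le1$ be smooth, supported in $[\delta/2,1-\delta/2]$ and equal to $1$ on $[\delta,1-\delta]$. For $B\ge N/\delta$ and independent copies $\xi_k$ of $\xi$, put
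$$X(x)=\sum_k1_{E_k}\,\chi(x/B-k)\,\xi_k(x-kB),\qquad E_k=\{\|\xi_k\|_{C^N[0,B]}\le\Lambda\}.$$
The first property is clear.

If $N|h|<\delta B$, the points $x,\dots,x+Nh$ meet the support of at most one summand. We use Leibniz's rule
$$\Delta_h^N(uu')(x)=\sum_{i=0}^N\binom Ni\Delta_h^iu(x)\,\Delta_h^{N-i}u'(x+ih)$$
for two functions $u,u'$, together with $\|\Delta_h^m\xi(0)\|_{L^\pi(P)}\le C\min(1,|h|)^m$ for $m\le N$. They give
$$\|\Delta_h^NX(x)\|_{L^\pi(P)}\le\rho_\xi(|h|)+C\sum_{i=1}^N(|h|/B)^i\min(1,|h|)^{N-i}.$$
If $N|h|\ge\delta B$, the left side is at most $2^N\|\xi(0)\|_{L^\pi(P)}$. Thus
$$\bar\rho(t)\le\rho_\xi(t)+C\min(t^N/B,\,t/B,\,1),$$
with $C$ independent of $B$ and $\Lambda$. As $B\to\infty$, the last term tends to $0$ locally uniformly and is dominated by $C\min(t^N,1)$. Since $0<s<N$, its norm $[\cdot]_{\theta,\infty}$ tends to $0$. Fix $B$ so that the second property holds.

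For $x$ in block $k$, only the observations in that block are informative. Suppose first that the factor $1_{E_k}$ is absent. These observations can then be generated from $dZ=\xi_k\,dx+dW$ as $\chi\,dZ+\sqrt{1-\chi^2}\,dW'$, with $\chi$ rescaled to the block and $W'$ independent. For $x\in J$, the truncated Bayes risk is therefore at least that of $\xi(0)$. Restoring $1_{E_k}$ changes this risk by at most $R^pP(E_k^c)$. A large $\Lambda$ gives the third property. ∎

*Proof of Lemma 2.3.* By (5), we may take $\ell=1$. Let $0<c<b(\xi)$, let $X$ be given by Lemma 2.2, and let $U$ be independent and uniform on $[0,1]$. The process $X(\cdot+BU)$ belongs to $\mathcal S_\infty$ and has seminorm less than $1$. Its Bayes risk is at least $c$, even when $U$ is revealed. Hence $c\le K(\theta)$, which proves the first assertion.

For positivity, take $\xi(x)=a\sum_k\epsilon_k\chi(x+U-k)$, with $\chi$ as above, independent random signs $\epsilon_k$ and a small $a>0$. Given $U$ and the other signs, the laws of the observation for $\epsilon_0=\pm1$ are equivalent. So $b(\xi)>0$.

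Finally, let $\xi\in\mathcal S_\infty$. The norm $\|\Delta_h^N\xi(0)\|_{L^\pi(P)}$ is continuous in $(h,1/\pi)$ and bounded by $C\min(1,|h|^N)$. Hence $t^{-s}\rho_\xi(t)$ depends continuously on $(s,1/\pi)$ in $L^1(dt/t)\cap L^\infty$, and $|\xi|_\theta$ is continuous in $\theta$. If $|\xi|_\theta\le1$ and $\theta_j\to\theta$, the first assertion gives $b(\xi)\le\liminf K(\theta_j)$. Taking the supremum over $\xi$ proves lower semicontinuity. ∎

*Proof of Lemma 3.1.* Let $\alpha=\min(1,\pi/p')$, so that $\alpha s>(1-\alpha)/2$. By (8),
$$\|\min(|D_j|,2\lambda_j)\|_{p',\mu_T}\le(2\lambda_j)^{1-\alpha}\|D_j\|_{\pi,\mu_T}^\alpha\le C\lambda_j^{1-\alpha}(\ell2^{-js})^\alpha.$$
The right side decays geometrically in $j$, which gives the first bound.

For the second, let $j_0\ge0$ be the first index with $\ell2^{-j_0s}\le\lambda_{j_0}$. Use the bound $2\lambda_j$ for $j<j_0$ and the last display for $j\ge j_0$. This gives $\|\beta_0\|_{p',\mu_T}\le C\lambda_{j_0}$. By minimality, $j_0+1\le C\ln\ell$ and $\lambda_{j_0}^{2s+1}\le C\ell(j_0+1)^s$. ∎

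*Proof of Lemma 3.2.* Suppose that $H(x)$ depends only on the noise in $[x-A,x+A]$. Cut $[0,T]$ into intervals $I_j$ of length $2A$, the last one possibly shorter. The integrals of $H$ over the even intervals are independent, as are those over the odd intervals. For $m\ge2$, the Marcinkiewicz–Zygmund and Minkowski inequalities give
$$\Big\|\int(H-EH)d\nu\Big\|_{L^m(P)}\le C_m\Big(\sum_j\nu(I_j)^2\Big)^{1/2}\sup_x\|H(x)\|_{L^m(P)}\le C_mA^{1/2}T^{-1/4}\sup_x\|H(x)\|_{L^m(P)}.$$

Let $\Upsilon$ be the sum of $|\int(H-EH)d\nu|$ over the $2k+1$ fields $1_IH_i$, $1_Im_i^\circ(V)$ and $\Xi^{p+1}$. By (10), $\|\Upsilon\|_{L^{16p}(P)}\le C'_kT^{-1/4}$, where $C'_k$ depends only on $k,p,N$. Choose $k(T)\to\infty$ so slowly that $A_k\le\sqrt T$ and $C'_k\le T^{1/8}$. Then
$$E\Upsilon^{16p}\le T^{-2p}.\tag{20}$$

By (12) and the definition of $\hat\imath$,
$$\int_IH_{\hat\imath}\,d\nu\le\min_{i\le k}\int_IEH_i\,d\nu+\frac2k+2\Upsilon.$$
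By (9), (10) and Lemma 3.1, the $p$-th root of the minimum is at most $\mathcal O_T(X)+C2^{-ck}$.

If $|e_k+\varphi_{\hat\imath}|>R_k$, then $|e_k|>k$ and $|e_k+\varphi_{\hat\imath}|\le2|e_k|$. Consequently,
$$\|\hat X-X\|_{p,\nu}\le\Big(\int_IH_{\hat\imath}d\nu\Big)^{1/p}+\|e-e_k\|_{p,\nu}+2\|e_k1_{\{|e_k|>k\}}\|_{p,\nu}+\|e_k1_{I^c}\|_{p,\nu}.$$
Take $p'$ as in (11). We have $\int\Xi^{p+1}d\nu\le C+\Upsilon$, and hence $\int|e_k|^{p'}d\nu\le C(1+\Upsilon)$. The last three terms therefore total at most
$$C\big(2^{-ck}+k^{1-p'/p}+\mu_T(I^c)^{1/p-1/p'}\big)(1+\Upsilon^{1/p}).$$
Since $\mu_T(I^c)\to0$, we obtain for large $T$
$$\|\hat X-X\|_{p,\nu}\le\mathcal O_T(X)+o(1)+3\Upsilon^{1/p}.$$
Put $Q_T=3\Upsilon^{1/p}1_{\{\Upsilon>T^{-1/16}\}}$ and absorb $3T^{-1/(16p)}$ into $o(1)$. Then (13) follows from (20) and Markov's inequality. ∎

*Proof of Lemma 3.3.* Write $X=X_T$, let $\rho=\rho_X$ be computed with exponent $\pi_T$, and let $\|\cdot\|$ be the norm of $L^{\pi_T}(P)$.

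*Step 1: the weight near $U$.* Let $\mathcal E$ be the random set of $y$ such that $w((U+y)/T)\ge w(U/T)/2$. Then
$$P(y\notin\mathcal E)\le2\|w(\cdot+y/T)-w\|_1\to0,\tag{21}$$
uniformly for bounded $y$. If $\Lambda_T\to\infty$ slowly enough, the event
$$\mathcal G=\{U\in I\}\cap\big\{|[-\Lambda_T,\Lambda_T]\setminus\mathcal E|\le1/\Lambda_T\big\}$$
therefore has probability tending to $1$. On $\{y\in\mathcal E\}$, the law of $U+y$ is dominated by $2\mu_T$. Hence, for $y,h$ in a fixed bounded set and large $T$,
$$\|1_{\mathcal G}1_{\{y\in\mathcal E\}}\Delta_h^NX(U+y)\|\le2\rho(|h|).\tag{22}$$

*Step 2: removal of the indicator of $\mathcal E$.* We claim that, for fixed $A,t$ and large $T$,
$$\|1_{\mathcal G}\Delta_h^NX(U+y)\|\le C\rho(t)\qquad(|y|\le A,\ |h|\le t),\tag{23}$$
with $C$ depending only on $N$. Expand both sides of $\Delta_a^N\Delta_h^N=\Delta_h^N\Delta_a^N$, and use $|\Delta_a^NX(x)|=|\Delta_{-a}^NX(x+Na)|$. This gives
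$$|\Delta_h^NX(x)|\le\sum_{j=1}^N\binom Nj|\Delta_h^NX(x+ja)|+\sum_{i=0}^N\binom Ni|\Delta_{-a}^NX(x+ih+Na)|.$$
Take $x=U+y$. Every base point on the right moves with $a$. On $\mathcal G$, all the points $y+ja$ and $y+ih+Na$ lie in $\mathcal E$, except for a set of $a\in(0,t)$ of measure at most $(2N+1)/\Lambda_T\le t/2$.

Average over the remaining $a$. The left side is then bounded by $2/t$ times the integral over $(0,t)$ of the right side, with the indicators of $\mathcal E$ inserted. Minkowski's inequality and (22) yield (23).

Now apply (6) and (7). Further derivatives in (7) fall on the density of $u_0$. For fixed $a$, bounded $y$, $m\ge N$ and large $T$, we obtain
$$\|1_{\mathcal G}(X-S_aX)(U+y)\|\le C\rho(a),\qquad\|1_{\mathcal G}(S_aX)^{(m)}(U+y)\|\le C_ma^{-m}\rho(a).\tag{24}$$

*Step 3: tightness and stationarity.* We use the Sobolev inequality
$$\|u\|_{C^{N+1}[-A,A]}\le C_A\int_{-A}^A\big(|u|+|u^{(N+2)}|\big).$$
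With (24) and (2), it shows that $1_{\mathcal G}\|F_MX(U+\cdot)\|_{C^{N+1}[-A,A]}$ is bounded in $L^{\pi_T}(P)$ for fixed $M$ and $A$. Tightness follows from the Arzelà–Ascoli theorem. The total variation distance between the laws of $U+y$ and $U$ tends to $0$, as in (21). So every limit $\xi_M$ is stationary.

Fatou's lemma gives $\xi_M\in\mathcal S_\pi$. Here and below we use it with converging exponents. On a finite measure space this is justified by comparing, through Hölder's inequality, with a fixed smaller exponent (or with $1$), and then letting that exponent increase. For $dt/t$, we first restrict to compact subintervals of $(0,\infty)$.

*Step 4: the radius.* Fix $|h|\le t$ and $a$. Apply the first bound in (24) if $a\le t$, and the second with $m=N$ if $a>t$. This gives
$$\big\|1_{\mathcal G}\big(\Delta_h^NS_aX(U)-1_{\{a\le t\}}\Delta_h^NX(U)\big)\big\|\le C\rho(a)\min(1,t/a)^N.$$
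The number $M^{-1}\sum_{j=M+1}^{2M}(1_{\{2^{-j}\le t\}}-1_{\{2^j\le t\}})$ lies in $[0,1]$. Also $\|1_{\mathcal G}\Delta_h^NX(U)\|\le\rho(t)$, with constant one, because $U\sim\mu_T$. Thus
$$\|1_{\mathcal G}\Delta_h^NF_MX(U)\|\le\rho(t)+\frac CM\sum_{M<|j|\le2M}\rho(2^j)\min(1,t/2^j)^N.$$
After multiplication by $t^{-s}$, the sum becomes
$$\sum_{M<|j|\le2M}2^{-js}\rho(2^j)\min\big((2^j/t)^s,(t/2^j)^{N-s}\big),\qquad s=s_T.$$
By Young's inequality and (2), its norm in $L^{r_T}(dt/t)$ is at most $C\ell_T$, with $C$ independent of $M$. Fatou's lemma, first on the probability space and then in $t$, gives $|\xi_M|_\theta\le(1+C/M)\ell$.

*Step 5: the noise level.* The Fourier transform of $\kappa$ satisfies
$$|\hat\kappa(\lambda)-1_{\{|\lambda|\le1\}}|\le C\min(|\lambda|,1/|\lambda|).$$
These errors have bounded sum along any dyadic sequence. The multiplier of $F_M$ therefore differs by at most $C/M$ from
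$$\frac1M\sum_{j=M+1}^{2M}\big(1_{\{2^{-j}|\lambda|\le1\}}-1_{\{2^j|\lambda|\le1\}}\big)\in[0,1].$$
Plancherel's theorem gives $\|F_M\|_{L^2\to L^2}\le1+C/M$. ∎
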